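# Calibrating Diverse Behaviour to Arbitrary Reward Uncertainty in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The ROSA objective of GX-Chen et al. (2026) draws a random reward function and scores $n$ sampled actions with a set function. Their main theorem says that the optimal policy matches the reward uncertainty when the reward functions are binary, one-hot and equally likely. We remove all three assumptions. For an arbitrary distribution over bounded real-valued reward functions, we construct concave ROSA objectives whose optimal policies approach probability matching as $n$ grows. We also determine the best possible rate. Suppose that there are $m\ge3$ reward functions, or $m$ actions, and that sub-optimal actions lose at least $1/L$ in reward. With $\Lambda=\log(3+(L-1)\log n)$, the minimax total variation error has order $\min\{1,m\Lambda/n\}$ for monotone set functions, and $\min\{1,m\Lambda^2/n^2\}$ for set functions that are monotone in expectation. The bounds match up to absolute constants for all $n$, $m$ and $L$. Without a reward gap, neither class can be uniformly calibrated, even on three actions, although a simple non-monotone set function is.

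## 1 Introduction

A reinforcement learning (RL) agent that is unsure of its reward has a reason to keep several behaviours available. If nine users in ten prefer a short answer and the tenth prefers a long one, we may want a language model to produce both, in roughly those proportions. Maximizing expected reward serves only the majority.

GX-Chen et al. (2026) address this with *Randomized Objectives, Set Actions* (ROSA). They consider $m$ equally likely reward functions, each paying 1 for its own action and 0 for all others. They prove that every strictly increasing, strictly concave set function then makes the uniform policy on those actions optimal. They treat unequal probabilities only for the max set function, and leave other set functions open. In applications, however, reward functions have unequal probabilities, share optimal actions and give partial credit.

We ask how far their conclusion extends. The natural counterpart of the uniform policy is *probability matching*: draw a reward function and play one of its optimal actions (Thompson, 1933). We call such policies calibrated. The main obstacle is partial credit. A set function sees only the sampled rewards, so it cannot tell whether the best of them is optimal or a compromise.

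Our contributions are the following.

- We give an explicit monotone set function whose objective is concave and approximately calibrated for **every** distribution over reward functions. It retains the exact uniform optimum in the original setting (Sec. 3).
- We determine the minimax calibration error, up to absolute constants, in the set size, the number of reward functions and the reward gap. Requiring monotonicity only in expectation improves the dependence on the set size quadratically (Sec. 4.1–4.2).
- We show that a reward gap is necessary for uniform calibration of such objectives, and that it becomes unnecessary if monotonicity is abandoned (Sec. 4.3).

## 2 Background

We work in a single state with a finite action set $\mathcal Y$. For a contextual bandit, the results apply state by state. Let $\rho$ be a distribution over reward functions $R:\mathcal Y\to[0,1]$, and let $n\ge2$. A *set function* is a bounded, measurable, symmetric map $f:[0,1]^n\to\mathbb R$. Its ROSA objective is

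$$
\mathcal J_f(\pi)=\mathbb E_{R\sim\rho}\,\mathbb E_{Y_1,\dots,Y_n\overset{\text{i.i.d.}}{\sim}\pi}\big[f(R(Y_1),\dots,R(Y_n))\big].
$$

Every such objective has an unbiased policy gradient estimator (GX-Chen et al., 2026, Appendix A.1). Logarithms are natural, and $H_k=\sum_{i=1}^k1/i$.

We study two ways in which a set function can prefer higher rewards.

- It is **monotone** if it is non-decreasing in each argument.
- It is **order-preserving** if $\mathbb E f(U_1,\dots,U_n)$, for i.i.d. $U_i$, does not decrease when the law of $U_i$ is replaced by one that stochastically dominates it.

Monotone set functions are order-preserving. The second property says that a policy is never penalized for having a better reward distribution.

### 2.1 Optimal policies for one-hot rewards

In the *one-hot setting*, $\rho$ gives probability $\alpha_i>0$ to $r_i=\mathbf 1[\,\cdot=y_i^*]$, for distinct actions $y_1^*,\dots,y_m^*$. Write $\tilde f(k)$ for the value of $f$ on $k$ ones and $n-k$ zeros, and put $g(p)=\mathbb E\tilde f(\mathrm{Binom}(n,p))$. Then $\mathcal J_f(\pi)=\sum_i\alpha_i\,g(\pi(y_i^*))$.

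The *uniform-optimum theorem* (GX-Chen et al., 2026, Section 4.1) states that $\frac1m\sum_i\delta_{y_i^*}$ is optimal if $\alpha_i=1/m$ and $\tilde f$ is strictly increasing and strictly concave. A standard water-filling argument extends it to unequal weights. All proofs are in Appendix A.

**Proposition 2.1 (Unequal weights).** *In the one-hot setting, suppose that $g$ is strictly increasing and strictly concave. This holds whenever $\tilde f$ is non-decreasing, concave and not affine. Let $\psi(u)=\arg\max_{p\in[0,1]}\{g(p)-up\}$. The unique optimal policy is $\pi^*(y_i^*)=\psi(\lambda/\alpha_i)$, where $\lambda\ge0$ makes these numbers sum to one. In particular, it is uniform when $\alpha$ is uniform.*

## 3 Calibrating behaviour to general distributions of reward functions

Proposition 2.1 locates the optimum, but that optimum need not resemble $\alpha$. Existing objectives can miss in three ways.

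**Flattening of the weights.** Take one-hot rewards with $\alpha=(0.9,0.1)$. The max set function gives $\pi^*(y_1^*)=1/(1+9^{-1/(n-1)})$, which tends to $1/2$.

**Loss of minority behaviour.** The softmax set function has $\tilde f(k)=ke/(ke+n-k)$, so $1/e\le g'\le e$. Since $9>e^2$, its optimum in the same example is deterministic for every $n$.

**Preference for compromises.** Take two equally likely reward vectors $(1,0,0.9)$ and $(0,1,0.9)$. Consider the tail-likelihood objective $\int_0^1\log\pi(R>\tau)\,d\tau$ of Ramasubramanian et al. (2026), averaged over $R$. By concavity and symmetry, its optimum has the form $(p,p,1-2p)$, where $p$ maximizes $0.9\log(1-p)+0.1\log p$. It therefore puts mass $0.8$ on an action that is never optimal.

### 3.1 The calibration criterion

Let $A(R)=\arg\max_yR(y)$. A policy is **calibrated** to $\rho$ if it equals $\mathbb E_{R\sim\rho}[\sigma_R]$ for some distributions $\sigma_R$ supported on $A(R)$. Write $d_\rho(\pi)$ for the total variation distance from $\pi$ to the set of calibrated policies. In the one-hot setting the only calibrated policy is $\sum_i\alpha_i\delta_{y_i^*}$, so the uniform-optimum theorem says that $d_\rho(\pi^*)=0$.

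Two quantities govern the difficulty of calibration. The first is the fractional covering number

$$
\kappa(\rho)=\min\Big\{\sum_yz(y)\;:\;z\ge0,\ \sum_{y\in A(R)}z(y)\ge1\ \text{ almost surely}\Big\}.
$$

It is at least 1, at most $|\mathcal Y|$, and at most the number of reward functions in the support of $\rho$. The second is

$$
\operatorname{gap}(R)=\max_yR(y)-\max_{y\notin A(R)}R(y),
$$

which we set to 1 for constant $R$. Binary rewards have gap 1. For an integer resolution $L\ge1$, define

$$
\Lambda=\log\big(3+(L-1)\log n\big)>1 .
$$

To cover policies that are not fully optimized, we use the first-order residual

$$
\xi_f(\pi)=\max_{\pi'}\ \frac{d}{d\tau}\mathcal J_f\big(\pi+\tau(\pi'-\pi)\big)\Big|_{\tau=0}.
$$

It vanishes at every optimal policy.

### 3.2 Theoretical analysis of ROSA+Harmonic

Call $\lfloor Lu\rfloor\in\{0,\dots,L\}$ the *level* of a reward $u$. Given $n$ rewards, let $M$ be their highest level and $N$ the number of rewards at that level. Define

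$$
f_{\rm H}=(H_n+2)\,M+H_N .\tag{1}
$$

The term $H_N$ behaves like the logarithm of the probability of the best level. The first term ensures that reaching a higher level is worth more than repeating a lower one. Its coefficient is also large enough to make the objective concave.

**Theorem 3.1 (Calibration of ROSA+Harmonic).** *The set function $f_{\rm H}$ is monotone. For every $\rho$, its objective is concave in $\pi$, and every policy satisfies*

$$
d_\rho(\pi)\le\frac{8\,\kappa(\rho)\,\Lambda}{n}+\rho\{\operatorname{gap}(R)<1/L\}+\xi_{f_{\rm H}}(\pi).
$$

*In the one-hot setting with uniform weights, its unique optimal policy is exactly uniform on the optimal actions.*

The bound involves neither the smallest probability in $\rho$ nor the number of irrelevant actions. Every reward function on a finite set has a positive gap. Taking $L=n$ therefore gives $d_\rho(\pi^*)\to0$ as $n\to\infty$ for every fixed $\rho$.

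## 4 Beyond the harmonic: optimal calibration with general set functions

Let $\mathcal P(m,L)$ contain all distributions $\rho$, on any finite action set, with $\kappa(\rho)\le m$ and $\operatorname{gap}(R)\ge1/L$ almost surely. Define

$$
\operatorname{Err}(f;m,L)=\sup\big\{d_\rho(\pi^*):\rho\in\mathcal P(m,L),\ \pi^*\text{ maximizes }\mathcal J_f\big\}.
$$

Our main result determines how small this can be.

**Theorem 4.1 (Minimax calibration error).** *For all integers $n\ge2$, $m\ge3$ and $L\ge1$,*

$$
\inf_{f\ \rm monotone}\operatorname{Err}(f;m,L)\asymp\min\Big\{1,\frac{m\Lambda}{n}\Big\},
\qquad
\inf_{f\ \text{order-preserving}}\operatorname{Err}(f;m,L)\asymp\min\Big\{1,\frac{m\Lambda^2}{n^2}\Big\},
$$

*where $\asymp$ hides only absolute constants. Each rate is attained by an explicit set function that depends only on $(n,L)$, has a concave objective for every $\rho$, and is exactly calibrated in the uniform one-hot setting.*

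The theorem follows from Theorems 3.1, 4.2 and 4.3. For binary rewards it says that a small error $\varepsilon$ requires action sets of size $\Theta(m/\varepsilon)$ in the first class and $\Theta(\sqrt{m/\varepsilon})$ in the second. A single intermediate reward level ($L=2$) makes $\Lambda$ of order $\log\log n$, and this factor cannot be avoided.

Two reward functions are exceptional: for two one-hot rewards, the max with $n=2$ is exactly calibrated.

### 4.1 A set function with quadratically faster calibration

We build a set function by prescribing its expectation. Suppose that $n\ge18\Lambda$, and put

$$
j=\lceil\Lambda\rceil\ge2,\qquad k=\Big\lfloor\frac{n}{3(j+1)}\Big\rfloor\ge2,\qquad\eta=\frac4{k^2}.
$$

Lemma A.2 uses a Chebyshev polynomial to construct a convex, decreasing polynomial $w$ of degree at most $3k-4$, with $\frac1{t+2\eta}\le w(t)\le\frac1{t+\eta}$ on $[0,1]$. Define

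$$
D(t)=8+\int_t^1w(u)\,du,\qquad s(t)=\Big(\frac{w(t)}{w(0)}\Big)^j,\qquad
G(t_1,\dots,t_L)=-\sum_{\ell=1}^LD(t_\ell)\,s(t_{\ell+1}),\tag{2}
$$

with $t_{L+1}=0$. Here $t_\ell$ stands for the probability of a reward of level at least $\ell$. The factor $-D(t_\ell)$ approximates $\log t_\ell$ up to a constant. The factor $s(t_{\ell+1})$ switches this term off once a higher level has appreciable probability.

The polynomial $G$ has total degree at most $3k(j+1)\le n$. Let $f_{\rm C}$ be its symmetric unbiased estimator (Halmos, 1946). That is, replace each monomial $t_{\ell_1}\cdots t_{\ell_d}$ by the average of $\prod_{r=1}^d\mathbf 1[\lfloor Lu_{i_r}\rfloor\ge\ell_r]$ over distinct indices $i_1,\dots,i_d$. If $n<18\Lambda$, put $f_{\rm C}=f_{\rm H}$.

**Theorem 4.2 (Calibration of ROSA+Chebyshev).** *The set function $f_{\rm C}$ is order-preserving. For every $\rho$, its objective is concave in $\pi$, and every policy satisfies*

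$$
d_\rho(\pi)\le5\cdot10^4\,\frac{\kappa(\rho)\,\Lambda^2}{n^2}+\rho\{\operatorname{gap}(R)<1/L\}+\xi_{f_{\rm C}}(\pi).
$$

*In the one-hot setting with uniform weights, its unique optimal policy is exactly uniform on the optimal actions.*

### 4.2 Order preservation limits calibration

**Theorem 4.3 (Lower bounds).** *Let $m\ge3$ and $c=10^{-13}$. Then*

$$
\operatorname{Err}(f;m,L)\ge
\begin{cases}
c\min\{1,m\Lambda/n\}&\text{if }f\text{ is monotone},\\
c\min\{1,m\Lambda^2/n^2\}&\text{if }f\text{ is order-preserving}.
\end{cases}
$$

*Both bounds hold already on instances with $m$ actions and at most $m$ reward functions, each taking two values and having one optimal action.*

No concavity is assumed. The proof first shows that error $\varepsilon$ forces the objective to resemble the same multiple of a logarithm for every pair of reward levels, down to probability $\delta\asymp\varepsilon/m$. Climbing $L$ levels one at a time is then worth about $L\log(1/\delta)$. For the pair consisting of the lowest and highest levels, the logarithmic part accounts for only $\log(1/\delta)$ of this value. Most of the remainder must be gained on $[0,\delta]$, and a polynomial of degree $n$ cannot rise arbitrarily fast there.

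### 4.3 Rewards without a gap

Let $L\to\infty$ in Theorem 4.3. For every $n$, every order-preserving set function has worst-case error at least an absolute constant over real-valued rewards on three actions. The pointwise convergence that follows from Theorem 3.1 therefore cannot be made uniform.

This obstruction is caused by order preservation. Let $V$ be the number of distinct values among the $n$ rewards, and let $N$ be the multiplicity of the largest, with no rounding. Define $f_{\rm O}=H_nV+H_N$.

**Proposition 4.4 (Gap-free calibration).** *For every $\rho$ and every policy,*

$$
d_\rho(\pi)\le\frac{3|\mathcal Y|\log n}{n-1}+\xi_{f_{\rm O}}(\pi).
$$

The price is that $f_{\rm O}$ pays for sampling a new reward value even when that value is poor. The bound also depends on $|\mathcal Y|$ in place of $\kappa(\rho)$.

## 5 Related work

**Set objectives under reward uncertainty.** The framework and the theorem we extend are due to GX-Chen et al. (2026). With the max set function, the objective is also known as ReMax (Nishimori et al., 2026). As Section 3 shows, the max does not become calibrated as $n$ grows.

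**Logarithmic objectives from finitely many samples.** On binary rewards, the harmonic count gives the truncated log-likelihood of Tajwar et al. (2026), which Ramasubramanian et al. (2026) extend to real rewards by averaging over thresholds. The correspondence between finite-sample objectives and polynomials is developed by Frongillo et al. (2023) and Davis and Recht (2025). Mohri et al. (2026) prove that the best probability-weighted bias in estimating a logarithmic reward from $n$ samples has order $n^{-2}$. Our $n^{-2}$ arises from the same endpoint behaviour of polynomials, which is also classical in approximation by reciprocals of polynomials (Levin and Saff, 1988). Our bounds concern the location of the optimal policy, and the lower bounds do not presuppose a logarithmic target.

**Location games.** Suppose that $n$ players choose locations and share the consumers who prefer them. Symmetric equilibria then approach the distribution of consumers' favourite locations (Núñez and Scarsini, 2016). Frongillo et al. (2026) prove an error of at most $1/n$ per location once $n$ is large compared with $p_0^{-1}\log(1/p_0)$, where $p_0$ is the smallest share. For binary rewards, the harmonic count is the potential of the equal-sharing game (Rosenthal, 1973). The $m/n$ upper bound in the binary one-hot case is thus essentially theirs, apart from the condition on $p_0$. Cai and Zheng (2026) use a related game to obtain win-rate guarantees in alignment. These works study equilibria, whereas we study what maximizing a set objective can achieve.

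**Fair mixing and scoring rules.** Calibration in our sense is called strong decomposability by Brandl et al. (2022). They decompose the Nash product rule using its first-order conditions, and Lemma A.1 is a perturbed form of that argument. On three or more outcomes, the logarithm is essentially the only local proper scoring rule (Shuford et al., 1966; Bernardo, 1979). Lemma A.3 is a quantitative version of this fact.

## 6 Conclusion

The link between reward uncertainty and policy diversity extends from uniform one-hot rewards to arbitrary distributions over bounded rewards, with concave objectives. We determined its optimal accuracy for monotone and for order-preserving set functions.

Our results concern population objectives over all policies, and the constants are not optimized. The function $f_{\rm H}$ takes linear time to evaluate. The function $f_{\rm C}$ may take very large values, and we make no claim about its gradient variance. The optimal rate without order preservation remains open.

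# APPENDICES

## A Proofs

### A.1 One-hot rewards, general set function optimal policy

*Proof of Proposition 2.1.* Let $d_k=\tilde f(k+1)-\tilde f(k)$. Differentiating the binomial expectation gives

$$
g'(p)=n\sum_{k=0}^{n-1}d_k\binom{n-1}{k}p^k(1-p)^{n-1-k}.\tag{3}
$$

Likewise, $g''(p)=n(n-1)\,\mathbb E[d_{S+1}-d_S]$ with $S\sim\mathrm{Binom}(n-2,p)$. If $\tilde f$ is non-decreasing, concave and not affine, then $g'>0$ and $g''<0$ on $(0,1)$.

The function $\psi$ is continuous, equals 1 at $u=0$, and vanishes for $u\ge g'(0)$. A suitable $\lambda\ge0$ therefore exists. For $p_i=\pi(y_i^*)$ we have $\sum_ip_i\le1$, so

$$
\mathcal J_f(\pi)\le\lambda+\sum_i\big(\alpha_ig(p_i)-\lambda p_i\big).
$$

The right side is uniquely maximized at $p_i=\psi(\lambda/\alpha_i)$, where equality holds. ∎

### A.2 From gradients to calibration

Fix $f$ and $\pi$. Call a bounded measurable family $\gamma_R:\mathcal Y\to[0,\infty)$ a *gradient family* if, for each fixed $R$ and each policy $\pi'$, the derivative of $\mathbb E[f(R(Y_1),\dots,R(Y_n))\mid R]$ at $\pi$ in direction $\pi'-\pi$ equals $\sum_y(\pi'(y)-\pi(y))\gamma_R(y)$. By symmetry of $f$, this identity holds for

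$$
\gamma_R(y)=n\,\mathbb E\big[f(R(y),R(Y_2),\dots,R(Y_n))-b\mid R\big],\tag{4}
$$

where $b$ is any bounded baseline that does not depend on $y$. We write $\pi\gamma_R$ for the pointwise product.

**Lemma A.1.** *Let $\gamma_R$ be a gradient family, $\sigma_R$ a measurable family of distributions on $\mathcal Y$, and $z\ge0$ a fixed vector. Suppose that, almost surely,*

$$
\|\pi\gamma_R-\sigma_R\|_1\le\sum_yz(y)\gamma_R(y).
$$

*Then $d_\rho(\pi)\le\|z\|_1+\xi_f(\pi)+\rho\{\sigma_R(A(R))<1\}$.*

*Proof.* Put $\gamma=\mathbb E\gamma_R$, $\sigma=\mathbb E\sigma_R$ and $\lambda=\max_y\gamma(y)$. Taking expectations gives $\|\pi\gamma-\sigma\|_1\le\lambda\|z\|_1$. Also,

$$
\|\lambda\pi-\pi\gamma\|_1=\lambda-\sum_y\pi(y)\gamma(y)=\xi_f(\pi).
$$

Hence $\|\lambda\pi-\sigma\|_1\le\lambda\|z\|_1+\xi_f(\pi)$.

If $\lambda\le1$, the left side is at least $\sum_y(\sigma(y)-\pi(y))_+=\mathrm{TV}(\pi,\sigma)$. If $\lambda\ge1$, it is at least $\lambda\sum_y(\pi(y)-\sigma(y))_+=\lambda\,\mathrm{TV}(\pi,\sigma)$. In both cases $\mathrm{TV}(\pi,\sigma)\le\|z\|_1+\xi_f(\pi)$.

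Finally, replace $\sigma_R$ by the uniform distribution on $A(R)$ whenever $\sigma_R(A(R))<1$. This makes $\sigma$ calibrated and moves it by at most the probability of that event. ∎

The next two subsections share the following notation. For fixed $R$, let $\ell(y)=\lfloor LR(y)\rfloor$, let $\ell^*=\max_y\ell(y)$, and put

$$
\bar A=\{y:\ell(y)=\ell^*\},\qquad q=\pi(\bar A),\qquad\sigma_R=\pi(\,\cdot\mid\bar A).
$$

If $q=0$, take $\sigma_R$ uniform on $\bar A$. We have $\bar A\supseteq A(R)$, with equality when $\operatorname{gap}(R)\ge1/L$.

In both subsections $\gamma_R$ takes a constant value $W$ on $\bar A$. It will suffice to find $\theta$, independent of $R$, such that

$$
\|\pi\gamma_R-\sigma_R\|_1\le\theta W.\tag{5}
$$

Indeed, let $z^*$ attain $\kappa(\rho)$. Then $W\le\sum_yz^*(y)\gamma_R(y)$ almost surely, and Lemma A.1 with $z=\theta z^*$ gives

$$
d_\rho(\pi)\le\theta\kappa(\rho)+\rho\{\operatorname{gap}(R)<1/L\}+\xi_f(\pi).
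$$

### A.3 General rewards, ROSA+Harmonic

*Proof of Theorem 3.1.* Write $C=H_n+2$.

**Monotonicity and the uniform case.** Raise one reward. If $M$ is unchanged, $N$ does not decrease. Otherwise $CM$ increases by at least $C$, while $H_N$ decreases by less than $H_n$. So $f_{\rm H}$ is monotone.

On binary rewards, the increments of $\tilde f$ are $CL+1-H_n,\frac12,\dots,\frac1n$. These are positive and strictly decreasing, so Proposition 2.1 applies.

**Concavity.** Fix $R$ and a direction $\pi'-\pi$. Let $\nu$ be the image of this direction on the levels, so $\sum_a\nu_a=0$. The second derivative of the objective is

$$
n(n-1)\,\mathbb E\sum_{a,b}\nu_a\nu_bF(a,b),
$$

where $F(a,b)$ is the value of $f_{\rm H}$ on levels $a,b$ and $n-2$ further samples. We show that the sum is non-positive for every value of those samples.

Let their highest level be $M'$, with multiplicity $N'$. If $n=2$, put $M'=-1$ and $N'=0$. Up to an additive constant, which contributes nothing,

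$$
F(a,b)=-C\sum_{\ell=M'+1}^L\mathbf 1[a,b<\ell]+\tfrac12\mathbf 1[a=b>M']+\mathbf 1[a,b\le M']\big(H_{N'+\mathbf 1[a=M']+\mathbf 1[b=M']}-1\big).
$$

Put $\tau_\ell=\sum_{a\ge\ell}\nu_a$ and $S=\sum_{\ell>M'}\tau_\ell^2$. The first term contributes $-CS$. The second contributes $\frac12\sum_{\ell>M'}(\tau_\ell-\tau_{\ell+1})^2\le2S$.

For the third, write $u=\tau_{M'}$ and $v=\tau_{M'+1}$. The mass of $\nu$ is $u-v$ at level $M'$ and $-u$ below it. The contribution is therefore

$$
(H_{N'+2}-1)v^2-\frac{2uv}{N'+2}-\frac{u^2}{(N'+1)(N'+2)}
\le H_{N'+2}\,v^2-\Big(v+\frac{u}{N'+2}\Big)^2\le H_nS.
$$

The total is at most $(-C+2+H_n)S=0$.

**Calibration.** We prove (5) with $\theta=8\Lambda/n$. We may assume $\theta<1$, since otherwise the theorem's bound is trivial.

Now let $M'$ and $N'$ be the highest level and its multiplicity among $Y_2,\dots,Y_n$. With baseline $CM'+H_{N'}$, equation (4) gives $\gamma_R=n\mathbb E[\Delta_0+\Delta_1]$, where

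$$
\Delta_0(y)=\mathbf 1[\ell(y)>M']+\frac{\mathbf 1[\ell(y)=M']}{N'+1},\qquad
\Delta_1(y)=\mathbf 1[\ell(y)>M']\big(C(\ell(y)-M')-H_{N'}\big).
$$

Both are non-negative. Fix $y^*\in\bar A$.

*The term $\Delta_0$.* The vector $n\pi\,\mathbb E\Delta_0$ is the law of the highest-level action among $n$ samples, with ties broken uniformly. Its restriction to $\bar A$ is $(1-(1-q)^n)\sigma_R$. Moreover,

$$
h:=n\,\mathbb E\Delta_0(y^*)=\mathbb E\,\frac{n}{1+\mathrm{Binom}(n-1,q)}=\sum_{i=0}^{n-1}(1-q)^i.
$$

Since $(1-q)^n\le h/n$ and $qh=1-(1-q)^n$, we obtain

$$
\|n\pi\,\mathbb E\Delta_0-\sigma_R\|_1=2(1-q)^n\le\frac{2h}{n},\qquad\frac hn\ge\frac1{nq+1}.\tag{6}
$$

*The term $\Delta_1$.* If $M'=0$ then $N'=n-1$, and if $M'\ge1$ then $\ell(y)-M'\le L-1$. In both cases,

$$
\Delta_1(y)\le\Delta_1(y^*)\le3+(L-1)C\le3+6(L-1)\log n\le e^{2\Lambda}.
$$

Let $U=\pi\{y:\ell(y)>M'\}$, so that $\sum_y\pi(y)\Delta_1(y)\le U\Delta_1(y^*)$. Either $U=0$ or $U\ge q$. For $0<u\le1$, the event $U\ge u$ requires all $n-1$ samples to miss the smallest set of the form $\{y:\ell(y)\ge\ell\}$ that has mass at least $u$. Thus $\mathbb P(U\ge u)\le(1-u)^{n-1}$.

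Put $a=\max\{q,\theta\}$ and $x=(n-1)a\ge4\Lambda$. Then

$$
n\,\mathbb E\big[U\mathbf 1[U>\theta]\big]\le na(1-a)^{n-1}+n\int_a^1(1-u)^{n-1}du\le(na+1)e^{-x}.
$$

By (6) and $nq+1\le na+1\le x+2$,

$$
e^{2\Lambda}(na+1)e^{-x}\le(x+2)^2e^{-x/2}\,\frac hn\le\frac{6h}{n}.
$$

Splitting according to whether $U\le\theta$ therefore gives

$$
\|n\pi\,\mathbb E\Delta_1\|_1\le\theta\,n\,\mathbb E\Delta_1(y^*)+\frac{6h}{n}.
$$

Add this to (6). Since $8/n\le\theta$ and $W=h+n\mathbb E\Delta_1(y^*)$, inequality (5) follows. ∎

### A.4 General rewards, ROSA+Chebyshev

We first construct the polynomial used in (2).

**Lemma A.2.** *Let $k\ge2$ and $\eta=4/k^2$. There is a polynomial $w$ of degree at most $3k-4$ such that, on $[0,1]$,*

$$
\frac1{t+2\eta}\le w(t)\le\frac1{t+\eta},\qquad
\frac1{(t+2\eta)^2}\le-w'(t)\le\frac1{(t+\eta)^2},\qquad w''(t)>0.
$$

*Proof.* Let $T_k$ be the Chebyshev polynomial, and consider the Fejér polynomial

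$$
\Phi(x)=\frac{1-T_k(1-2x)}{2k^2x}.
$$

It has degree $k-1$, and $\Phi(0)=1$ because $T_k'(1)=k^2$. On $(0,1]$ it satisfies $0\le\Phi(x)\le1/(k^2x)$. Hence

$$
v(t)=\frac{1-\Phi((t+\eta)/2)}{t+\eta}
$$

is a polynomial of degree $k-2$. For $t\in[0,1]$ we have $0\le\Phi((t+\eta)/2)\le\frac{\eta}{2(t+\eta)}\le\frac{\eta}{t+2\eta}$. It follows that $\frac1{t+2\eta}\le v(t)\le\frac1{t+\eta}$.

Define $w$ by $w''=2v^3$, $w'(1)=-(1+\eta)^{-2}$ and $w(1)=(1+\eta)^{-1}$. Integrating the bounds on $2v^3$ from $t$ to 1 gives the bounds on $-w'$. Integrating again gives those on $w$. ∎

*Proof of Theorem 4.2.* If $n<18\Lambda$, then $8\Lambda/n\le144\Lambda^2/n^2$ and Theorem 3.1 applies. Assume $n\ge18\Lambda$. For fixed $R$, the objective is $G(t)$ with $t_\ell=\pi\{y:\ell(y)\ge\ell\}$.

**Order preservation and concavity.** On $[0,1]$, both $D$ and $s$ are positive, decreasing and convex. So $G$ is non-decreasing in each $t_\ell$, which proves order preservation. Lemma A.2 and $j\ge2$ also give

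$$
DD''\ge\frac8{(t+2\eta)^2}\ge2(D')^2,\qquad ss''\ge\frac{j-1}{j}(s')^2\ge\frac12(s')^2.
$$

The Hessian of $(t,t')\mapsto D(t)s(t')$ thus has non-negative diagonal and determinant. Hence $G$ is concave. As $t$ is linear in $\pi$, the objective is concave.

On binary rewards, $g(p)=-D(p)-(L-1)D(p)s(p)$. This is strictly increasing and strictly concave, so Proposition 2.1 gives the uniform case.

**Decay of the switch.** Put $\delta=20\eta$. By Lemma A.2, both $w(t)/w(0)$ and $t|w'(t)|/w(0)$ are at most $2\eta/t$. For $t\ge\delta$, both $s(t)$ and $t|s'(t)|$ are therefore at most $j10^{-j}\delta/t$. We also have

$$
1+D(0)\le9+2\log n\le6\log n,\qquad6j10^{-j}\le e^{-j}\le e^{-\Lambda}.
$$

Since $(L-1)\log n\le e^\Lambda$, it follows that

$$
(L-1)\big(s(t)+D(0)\,t|s'(t)|\big)\le\delta/t\qquad(\delta\le t\le1).\tag{7}
$$

**Calibration.** If $\ell^*=0$, the objective for this $R$ is constant. We may then take $\gamma_R\equiv1$, and the left side of (5) is zero. Otherwise take $\gamma_R(y)=\sum_{\ell=1}^{\ell(y)}(a_\ell+b_\ell)$, where $a_\ell+b_\ell=\partial G/\partial t_\ell$ and

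$$
a_\ell=w(t_\ell)s(t_{\ell+1}),\qquad b_1=0,\qquad b_\ell=D(t_{\ell-1})|s'(t_\ell)|\quad(\ell\ge2).
$$

Since $t_{\ell^*}=q$ and $t_{\ell^*+1}=0$, we have $W\ge a_{\ell^*}=w(q)\ge1/(q+0.1\delta)$. The term $a_{\ell^*}$ contributes exactly $qw(q)\sigma_R$ to $\pi\gamma_R$. Therefore

$$
\|\pi\gamma_R-\sigma_R\|_1\le\big(1-qw(q)\big)+\sum_{1\le\ell<\ell^*}t_\ell a_\ell+\sum_{2\le\ell\le\ell^*}t_\ell b_\ell.
$$

The first term is at most $2\eta w(q)\le0.1\delta W$. The remaining terms fall into three groups.

1. Terms with $t_\ell\le\delta$ sum to at most $\delta W$.
2. At most one term $t_\ell a_\ell$ has $t_\ell>\delta\ge t_{\ell+1}$. If it exists then $q\le\delta$, so it is at most $1\le1.1\delta W$.
3. The rest form at most $L-1$ pairs $t_{\ell-1}a_{\ell-1}+t_\ell b_\ell$, with $2\le\ell\le\ell^*$ and $t_\ell>\delta$. Each pair is at most $s(t_\ell)+D(0)t_\ell|s'(t_\ell)|$. Since $t_\ell\ge\max\{q,\delta\}$, we have $1/t_\ell\le1.1W$. By (7), the pairs sum to at most $1.1\delta W$.

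So (5) holds with $\theta=3.3\delta=66\eta$. Finally, $j+1\le3\Lambda$ gives $k\ge\lfloor n/(9\Lambda)\rfloor\ge2n/(27\Lambda)$. Hence $\theta\le66\cdot729\,\Lambda^2/n^2\le5\cdot10^4\Lambda^2/n^2$. ∎

### A.5 Lower bounds

Let $f$ be order-preserving. For integers $0\le a<b\le L$, let $g_{ab}(p)$ be the expectation of $f$ on i.i.d. rewards that equal $b/L$ with probability $p$ and $a/L$ otherwise. Each $g_{ab}$ is a polynomial of degree at most $n$ and is non-decreasing on $[0,1]$. Call this family $\mathcal G$.

Take $\mathcal Y=\{1,\dots,m\}$. With probability $\alpha_i\ge0$, let the reward be $b_i/L$ at action $i$ and $a_i/L$ elsewhere, where $a_i<b_i$. This instance lies in $\mathcal P(m,L)$. Its only calibrated policy is $\alpha$, and its objective at a policy $p$ is $\sum_i\alpha_ig_{a_ib_i}(p_i)$.

Throughout this subsection, suppose that $0<\varepsilon\le10^{-10}$ and that every maximizer of every such instance satisfies

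$$
\sum_i|p_i-\alpha_i|\le2\varepsilon.\tag{8}
$$

If no such $\varepsilon$ exists, Theorem 4.3 already holds. Put

$$
\delta=10^8\varepsilon/m\le1/300,\qquad I_g(x)=g(1.01x)-g(x).
$$

For a logarithm, $I_g$ is constant. The next lemma shows that it is nearly constant here, across the whole family.

**Lemma A.3.** *If $g,\bar g\in\mathcal G$, $x,\bar x\ge\delta$ and $x+\bar x\le0.98$, then $I_g(x)\le1.1\,I_{\bar g}(\bar x)$.*

*Proof.* We construct an instance and move mass between two groups of actions at its optimum.

Let $j=\lceil10^7\varepsilon/x\rceil$ and $\bar\jmath=\lceil10^7\varepsilon/\bar x\rceil$. Both are at most $\lceil m/10\rceil$. Cut $[x,1.01x]$ into $\lceil0.01xj/(980\varepsilon)\rceil$ equal pieces of length $h$. Cut $[\bar x,1.01\bar x]$ into $\lceil0.01\bar x\bar\jmath/(1000\varepsilon)\rceil$ equal pieces of length $\bar h$. The arguments of these last two ceilings are at least 100, so

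$$
970\varepsilon\le jh\le980\varepsilon,\qquad990\varepsilon\le\bar\jmath\,\bar h\le1000\varepsilon.
$$

By averaging, there are pieces $[u,u+h]$ and $[\bar u,\bar u+\bar h]$ with

$$
g(u+h)-g(u)\ge\frac{100h}{x}I_g(x),\qquad
\bar g(\bar u+\bar h)-\bar g(\bar u)\le\frac{100\bar h}{\bar x}I_{\bar g}(\bar x).
$$

Form an instance with the following actions:

- $2j-1$ *receivers*, each with function $g$ and weight $u-2\varepsilon/j\in[0.99x,1.01x]$;
- $2\bar\jmath-1$ *donors*, each with function $\bar g$ and weight $\bar u+\bar h-2\varepsilon/\bar\jmath\in[0.99\bar x,1.01\bar x]$;
- one further action, with function $g$ and the remaining weight.

This uses at most $4\lceil m/10\rceil-1\le m$ actions, and any others get weight zero. The remaining weight is positive, because the first two groups have total weight at most $1.01(x+\bar x)+4.04\cdot10^7\varepsilon<1$.

Let $p$ be a maximizer. By (8), fewer than $j$ receivers differ from their weight by more than $2\varepsilon/j$. So we can choose $j$ receivers with $p_i\in[u-4\varepsilon/j,\,u]$. Similarly, we can choose $\bar\jmath$ donors with $p_i\in[\bar u+\bar h-4\varepsilon/\bar\jmath,\,\bar u+\bar h]$.

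Lower the chosen donors to $\bar u$, which frees mass at least $986\varepsilon$. Raise the chosen receivers to $u+h$, which uses at most $984\varepsilon$. Give the surplus to the further action, whose term cannot decrease.

Each chosen receiver adds at least $99hI_g(x)$ to the objective, and each chosen donor removes at most $101\bar hI_{\bar g}(\bar x)$. Optimality of $p$ gives $99\cdot970\,I_g(x)\le101\cdot1000\,I_{\bar g}(\bar x)$, which implies the claim. ∎

From now on let $g=g_{0L}$ and $I=I_g(\delta)$. If $I=0$, the polynomial $g$ is constant on an interval and hence everywhere. Every policy would then be optimal in an instance using only $g$, contradicting (8). So $I>0$. Applying Lemma A.3 in both directions gives

$$
I/1.1\le I_{\bar g}(x)\le1.1\,I\qquad(\bar g\in\mathcal G,\ \delta\le x\le0.97).\tag{9}
$$

**Lemma A.4.** *We have $g(\delta)-g(0)\ge25(L-1)\,I\log(1/\delta)$.*

*Proof.* The case $L=1$ follows from monotonicity of $g$, so let $L\ge2$. Let $K$ be the least integer with $1.01^K\delta>0.97$. Then $K\ge100\log(0.97/\delta)\ge50\log(1/\delta)$. Summing (9) over $x=1.01^i\delta$ for $0\le i<K$ gives

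$$
g_{a,a+1}(1)-g_{a,a+1}(0)\ge KI/1.1,\qquad g(0.97)-g(\delta)\le1.1KI.
$$

The numbers $g_{ab}(0)$ and $g_{ab}(1)$ are the values of $f$ on constant rewards $a/L$ and $b/L$. The first family of inequalities therefore telescopes to

$$
T:=g(1)-g(0)\ge LKI/1.1.
$$

To control $g$ near 1, use the instance with weights $0.96$ and $0.04$, both with function $g$. Its maximizers have $p_1\le0.97$. Comparing one of them with the policy $p_1=1$ gives

$$
0.96g(1)+0.04g(0)\le0.96g(0.97)+0.04g(1).
$$

That is, $g(1)-g(0.97)\le T/24$. Consequently,

$$
g(\delta)-g(0)\ge\Big(\frac{23}{24}\cdot\frac L{1.1}-1.1\Big)KI\ge\frac12(L-1)KI.\qquad∎
$$

*Proof of Theorem 4.3.* Put $Z=\max\{1,\frac14(L-1)\log(1/\delta)\}$. Let $\zeta=n\delta$ in the monotone case and $\zeta=n\sqrt\delta$ in the order-preserving case. We claim that

$$
1+\log Z\le73\,\zeta.\tag{10}
$$

**Monotone case.** The average slope of $g$ on $[\delta,1.01\delta]$ is $100I/\delta$. Together with Lemma A.4 and the mean value theorem, this gives $x_1\in[0,1.01\delta]$ with $g'(x_1)\ge100ZI/\delta$. By (9), there is $x_2\in[2\delta,2.02\delta]$ with $g'(x_2)\le55I/\delta$.

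All $d_k$ in (3) are non-negative, so $g'(x)/(1-x)^{n-1}$ is non-decreasing on $[0,1)$. Hence

$$
g'(x_1)\le(1-x_2)^{-(n-1)}g'(x_2)\le e^{3n\delta}g'(x_2).
$$

Thus $e^{3\zeta}\ge1.8Z$, which implies (10).

**Order-preserving case.** We use two classical inequalities (Borwein and Erdélyi, 1995, Section 5.1). If a real polynomial $P$ of degree at most $n$ satisfies $|P|\le1$ on $[-1,1]$, then

- $|P(x)|\le(|x|+\sqrt{x^2-1})^n$ for real $|x|\ge1$ (Chebyshev);
- $|P'|\le n^2$ on $[-1,1]$ (Markov).

The polynomial $I_g$ has degree at most $n$, and (9) bounds it by $1.1I$ on $[\delta,\frac12]$. After rescaling, Chebyshev's inequality gives

$$
\max_{[0,1/2]}|I_g|\le1.1I\Big(\frac{1+\sqrt{2\delta}}{1-\sqrt{2\delta}}\Big)^n\le1.1Ie^{3\zeta}.
$$

Markov's inequality and $I_g(0)=0$ then give $I_g(x)\le4.4\,n^2xIe^{3\zeta}$ on $[0,\frac12]$. By Lemma A.4,

$$
ZI\le g(1.01\delta)-g(0)=\sum_{i\ge0}I_g(1.01^{-i}\delta)\le445\,\zeta^2e^{3\zeta}I.
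$$

So $eZ\le(35\zeta)^2e^{3\zeta}\le e^{73\zeta}$, which is (10).

**Conclusion.** In both cases $n\le\zeta/\delta$, so $\log n\le(1+\zeta)\log(1/\delta)$. Hence $e^\Lambda\le3+4Z(1+\zeta)\le7Ze^\zeta$, and (10) gives

$$
\Lambda\le2(1+\log Z)+\zeta\le147\,\zeta.
$$

Recall that $\varepsilon=10^{-8}m\delta$. We obtain $\varepsilon\ge10^{-13}m\Lambda/n$ in the monotone case and $\varepsilon\ge10^{-13}m\Lambda^2/n^2$ in the order-preserving case. This holds for every upper bound $\varepsilon\in(0,10^{-10}]$ on the error, which proves the theorem. ∎

### A.6 Rewards without a gap

*Proof of Proposition 4.4.* Fix $R$. Let $q=\pi(A(R))$ and $\sigma_R=\pi(\cdot\mid A(R))$, taken uniform on $A(R)$ if $q=0$. In (4), use the baseline $H_nV'+H_{N'}$, where $V'$ and $N'$ are computed from $R(Y_2),\dots,R(Y_n)$.

This gives $\gamma_R=n\mathbb E[\Delta_0+\Delta_1]$, where $\Delta_0$ is as in Appendix A.3 with unrounded rewards in place of levels. The remainder $\Delta_1(y)$ equals $H_n-H_{N'}$ if $R(y)$ is a new maximum, $H_n$ if it is any other new value, and 0 otherwise. So $0\le\Delta_1\le H_n$, and $\Delta_1(y)=0$ whenever $y\in\{Y_2,\dots,Y_n\}$. Inequality (6) holds as before, with $h\ge1$.

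Put $\theta=3\log n/(n-1)\ge3/n$. Actions with $\pi(y)>\theta$ contribute at most

$$
nH_ne^{-(n-1)\theta}=H_n/n^2\le h/n
$$

to $\|n\pi\,\mathbb E\Delta_1\|_1$. The other actions contribute at most $\theta\sum_yn\mathbb E\Delta_1(y)$. Therefore

$$
\|\pi\gamma_R-\sigma_R\|_1\le\frac{3h}{n}+\theta\sum_yn\,\mathbb E\Delta_1(y)\le\theta\sum_y\gamma_R(y).
$$

Lemma A.1 with $z\equiv\theta$ completes the proof. ∎
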